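\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\VI}{VI}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opA}{\mathbb{A}}
\newcommand{\opF}{\mathbb{F}}
\newcommand{\opG}{\mathbb{G}}
\newcommand{\opM}{\mathbb{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
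\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{\bf Prox-penalization without a bounded domain:\\
multiplier growth and failure of selection in structured bilevel problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marschner and Staudigl propose to minimize a function over the solutions of a composite convex problem by applying prox-penalization to its primal-dual optimality system. Their analysis needs a bounded domain, which this system does not have. We determine what remains true without it, when the upper objective is smooth and strongly convex, the lower level has a saddle point, the Tikhonov parameters $\beta_t$ decrease to zero, and the inner errors are summable. The iterates are bounded on all instances if and only if $t\beta_t$ is bounded. Otherwise they are $o(\max_{s\le t}\sqrt{s\beta_s})$, and this bound is optimal. We also characterize the schedules for which the primal iterates always converge to the solution, both weakly and strongly. Every schedule $t^{-\eta}$ with $0<\eta\le1$ gives strong convergence. If $\eta<1$ and this schedule is rounded to powers of two, the method fails from every starting point on a problem with one primal and three dual variables.
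\end{abstract}

\section{Introduction}

Let $\cU$ and $\cY$ be real Hilbert spaces. We study the structured bilevel problem
\begin{equation}\label{eq:SBP}
\min g(v)\quad\text{s.t. } v\in\cP:=\argmin_{u\in\cU}\{f(u)+r(Lu)\}
\end{equation}
through its reformulation as a hierarchical variational inequality on $\cU\times\cY$,
\begin{equation}\label{eq:P}\tag{P}
\VI(\opG,\cS_0),\qquad \cS_0:=\zer(\opA+\opF),
\end{equation}
where
\[
\opA(v,y)=\partial f(v)\times\partial r^*(y),\qquad \opF(v,y)=(L^*y,-Lv),\qquad \opG(v,y)=(\nabla g(v),0).
\]

\begin{assumption}\label{ass:data}\leavevmode
\begin{enumerate}
\item $f$ and $r$ are proper, convex and lower semicontinuous, and $L:\cU\to\cY$ is bounded and linear;
\item $g:\cU\to\R$ is $\mu$-strongly convex, $\mu>0$, and has a Lipschitz gradient;
\item $\cS_0\ne\varnothing$.
\end{enumerate}
\end{assumption}

Then $\cS_0=\cP\times\mathcal D$, where $\mathcal D$ is the dual solution set \cite[Ch.~19]{BC}. Problem \eqref{eq:SBP} has a unique solution $v^*$, and the solution set of \eqref{eq:P} is $\{v^*\}\times\mathcal D$.

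For smooth $f$, this reformulation is Example~1 of Marschner and Staudigl \cite{MS}. It motivates their double loop method, since $\opF$ is not cocoercive and BiG-SAM \cite{SS} does not apply. However, their convergence theorem assumes that $\dom(\opA)$ is bounded, and the example violates this. Moreover, $\opG$ does not act on the multiplier $y$, so the regularization does not confine it. The following two problems are typical.

\begin{example}[Selection among regularized reconstructions]
Let $f$ be a least squares term, $r\circ L$ a discrete total variation, and $g$ the squared distance to a reference image. Then $\dom(\opA)$ is unbounded in the primal variable.
\end{example}

\begin{example}[Minimum norm feasibility]\label{ex:feas}
Let $f=0$, $g=\frac12\norm{\cdot}^2$, and let $r$ be the indicator of a closed convex set $Q$ that meets the range of $L$. We seek the shortest $v$ with $Lv\in Q$. Assumption~\ref{ass:data} holds with $0\in\mathcal D$, but $\mathcal D$ may be unbounded. Our counterexamples are of this form.
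\end{example}

\subsection{Contributions}

Let $\beta_t\downarrow0$ be the Tikhonov parameters and put $B_t:=\max_{s\le t}s\beta_s$. Under Assumption~\ref{ass:data}, and with summable inner errors, Theorem~\ref{th:main} gives necessary and sufficient conditions on $(\beta_t)$ for each of three guarantees: bounded iterates, weak primal convergence, and strong primal convergence. The three conditions are different. Each is strictly stronger than the slow control condition $\sum_t\beta_t=\infty$ used in \cite{MS}.

The main obstruction is that the multiplier can drift to a distance of almost $\sqrt{B_t}$. A quick decrease of $\beta_t$ then lets it push the primal variable away from $v^*$. We prove that this happens infinitely often, for a generic set in a class of convex subsets of $\R^3$, whenever $B_t\to\infty$ and the schedule is not regular in the sense of Section~\ref{sec:schedules}. A matching upper bound on the drift shows that regular schedules are safe. The positive results need no error bound, and no multiplier for the constraint $v\in\cP$.

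Slowly controlled proximal methods for hierarchical problems were analyzed in finite dimension by Cabot \cite{Cabot} and by Facchinei et al.\ \cite{FPSL}. The sequel \cite{CMS} to \cite{MS} keeps the bounded domain and treats averaged iterates; see \cite{DMSS} for extragradient methods. The closest work is that of Bo\c{t}, Chenchene and Hulett \cite{BCH1,BCH2}, who apply other diagonal methods to the same kind of reformulation. They allow merely convex $g$ and obtain rates. Their convergence results for the whole sequence are in the weak topology and require a geometric condition of Attouch--Czarnecki type \cite{AC}. Without that condition, the growth estimate for the dynamics in \cite[proof of Thm.~2.3]{BCH2} is the square root of the accumulated regularization. Our $B_t$ never exceeds $\sum_{s\le t}\beta_s$, and it stays bounded for $\beta_t=1/t$.

If the Tikhonov term acts on all variables, any decreasing, vanishing and nonintegrable weight gives strong convergence of the continuous flow \cite{CPS}. For saddle point versions see \cite{BCNR,LX2}, and for inertial dynamics with linear constraints see \cite{LX1}. We know of no earlier characterization of the schedules for \eqref{eq:P}.

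We borrow three ideas. Lemma~\ref{lem:cert} is an estimate sequence in the sense of Nesterov \cite{Nes}. Lemma~\ref{lem:tauber} is Schmidt's Tauberian argument \cite{Hardy}. Theorem~\ref{th:l2} moves mass through successive coordinate planes, as do the examples of Baillon \cite{Bai} and G\"uler \cite{Gul}. No result of \cite{MS} is used.

\section{Preliminaries}

The operator $\opM:=\opA+\opF$ is maximally monotone, and $\cS_0$ is the set of saddle points of
\[
\cL(v,y):=f(v)+\inner{Lv,y}-r^*(y),\qquad v\in\dom f,\quad y\in\dom r^*.
\]
In all proofs before Section~\ref{sec:lower} we translate the variables and subtract constants so that $v^*=0$, $0\in\mathcal D$, $\cL(0,0)=0$ and $g(0)=0$. The lemmas are stated in this normalization. It gives
\begin{equation}\label{eq:normal}
\cL(\cdot,0)\ge0,\qquad \cP=\{u\mid \cL(u,y)\le0\ \ \forall y\},\qquad g\ge\tfrac\mu2\norm{\cdot}^2\ \text{ on }\cP .
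\end{equation}
The letter $C$ denotes positive constants that do not depend on time indices.

The constraint $v\in\cP$ need not have a multiplier, but it has approximate ones.

\begin{lemma}\label{lem:static}
For every $\eps>0$ there are $\Lambda>0$ and $z\in\dom r^*$ with
\[
\Lambda\cL(v,z)+g(v)\ge\tfrac\mu4\norm v^2-\eps\qquad\forall v .
\]
\end{lemma}
\begin{proof}
The function $\tilde g=g-\frac\mu4\norm\cdot^2$ is strongly convex, and nonnegative on $\cP$. For $j\ge1$, let $(u^j,z^j)$ be the saddle point of the strongly convex-concave function $j\cL(v,y)+\tilde g(v)-\frac12\norm y^2$, and let $m_j$ be its value. Then
\[
j\cL(u^j,y)+\tilde g(u^j)-\tfrac12\norm y^2\le m_j\le j\cL(v,z^j)+\tilde g(v)\qquad\forall v,y .
\]
Taking $v=0$ and $y=0$ gives $\tilde g(u^j)\le m_j\le0$, so $(u^j)$ is bounded. Dividing the left inequality by $j$ and using weak lower semicontinuity, we see that all weak cluster points of $(u^j)$ lie in $\cP$. Hence $\liminf m_j\ge\liminf\tilde g(u^j)\ge0$. Take $(\Lambda,z)=(j,z^j)$ with $j$ large.
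\end{proof}

\section{Algorithm}

\subsection{The outer loop}

Fix $\alpha>0$ and a starting point $w^0$. With exact inner solves, the outer loop of \cite{MS} generates $w^t=(v^t,y^t)$ by
\begin{equation}\label{eq:alg}
\alpha(w^{t-1}-w^t)\in\opM(w^t)+\beta_t\opG(w^t),\qquad t\ge1 .
\end{equation}
An inexact inner loop returns a point within distance $\mathtt e_t$ of the solution of this inclusion. Our conditions on $(\beta_t)$ are invariant under scaling, so we divide $\cL$ and $\beta_t$ by $\alpha$ and assume $\alpha=1$. Nonexpansiveness of the resolvent of $\opM+\beta_t\opG$ gives the following comparison principle.

\begin{lemma}\label{lem:compare}
Suppose that $\hat w^{t-1}-\hat w^t+d^t\in(\opM+\beta_t\opG)(\hat w^t)$ for $1\le t\le T$, with defects $d^t$. Then
$\norm{w^T-\hat w^T}\le\norm{w^0-\hat w^0}+\sum_{t\le T}\norm{d^t}$.
\end{lemma}

Put $q_t:=-\cL(v^t,y^t)-\beta_tg(v^t)$ and $h_t:=\frac12\norm{y^t}^2$. The subgradient inequalities for the two blocks of \eqref{eq:alg} give, for all $v$ and $y$,
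\begin{align}
\cL(v,y^t)+\beta_tg(v)&\ge-q_t+\tfrac{1+\mu\beta_t}2\norm{v-v^t}^2-\tfrac12\norm{v-v^{t-1}}^2,\label{eq:primal}\\
\cL(v^t,y)-\cL(v^t,y^t)&\le\inner{y^{t-1}-y^t,y^t-y}\le\tfrac12\norm{y^{t-1}-y}^2-\tfrac12\norm{y^t-y}^2.\label{eq:dual}
\end{align}

\subsection{The schedule}\label{sec:schedules}

\begin{assumption}\label{ass:beta}
The sequence $(\beta_t)_{t\ge1}$ is positive, nonincreasing, and tends to $0$.
\end{assumption}

Assumptions~\ref{ass:data} and~\ref{ass:beta} are in force from now on. We write $\beta(a,b]:=\sum_{a<t\le b}\beta_t$ and note that $B_{jt}\le jB_t$ for integers $j\ge1$. A schedule is \emph{regular} if
\begin{itemize}
\item[(R1)] $\inf_t\,t\beta_t/B_t>0$, and
\item[(R2)] $\beta_s/\beta_t\to1$ whenever $s,t\to\infty$ with $s/t\to1$.
\end{itemize}
A property holds \emph{universally} if it holds for all spaces and data satisfying Assumption~\ref{ass:data} and all $w^0$.

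\begin{theorem}\label{th:main}
Let $(\beta_t)$ satisfy Assumption~\ref{ass:beta}, and consider iteration \eqref{eq:alg}.
\begin{itemize}
\item[(a)] The sequence $(w^t)$ is universally bounded if and only if $\sup_tt\beta_t<\infty$. Otherwise $\norm{w^t}=o(\sqrt{B_t})$ universally, and no bound $O(\zeta_t\sqrt{B_t})$ with a fixed positive sequence $\zeta_t\to0$ holds universally.
\item[(b)] $v^t\rightharpoonup v^*$ universally if and only if the schedule is regular, or satisfies both $\sup_tt\beta_t<\infty$ and $\sum_t\beta_t=\infty$.
\item[(c)] $v^t\to v^*$ universally if and only if the schedule is regular, or satisfies $0<\inf_tt\beta_t\le\sup_tt\beta_t<\infty$.
\end{itemize}
The negative statements in (a) and (b) already hold for $\cU=\R$ and $\cY=\R^3$. All positive statements remain true under inner errors with $\sum_t\mathtt e_t<\infty$.
\end{theorem}

The schedules $(t+1)^{-\eta}$ with $0<\eta\le1$ are regular. For the value $\eta=0.55$ used in \cite{MS}, the primal iterates therefore converge strongly, although the multipliers can be unbounded. Rounding to powers of two destroys (R2). This is harmless for $\eta=1$, but destroys universal convergence for $\eta<1$. The schedule $1/(t\log(t+1))$ guarantees weak, but not strong, convergence.

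\section{Convergence Analysis}

\subsection{Averaged multipliers}

\begin{lemma}\label{lem:q}
There is a nonnegative sequence $\eps_t\to0$ with $q_t\le h_{t-1}-h_t+\eps_t\beta_t$.
\end{lemma}
\begin{proof}
Fix $\eps>0$ and take $(\Lambda,z)$ from Lemma~\ref{lem:static}. Once $\beta_t\Lambda\le1$, concavity and \eqref{eq:normal} give
\[
\cL(v^t,\beta_t\Lambda z)\ge\beta_t\Lambda\cL(v^t,z)\ge-\beta_tg(v^t)-\eps\beta_t .
\]
Use the first inequality of \eqref{eq:dual} with $y=\beta_t\Lambda z$, and write $d=y^{t-1}-y^t$. We get
\[
q_t-h_{t-1}+h_t\le\eps\beta_t-\tfrac12\norm d^2-\beta_t\Lambda\inner{d,z}\le\eps\beta_t+\tfrac12\beta_t^2\Lambda^2\norm z^2 .
\]
Since $\beta_t\to0$ and $\eps$ is arbitrary, the claim follows.
\end{proof}

We now update an approximate multiplier along the iteration. Fix $\eps>0$, take $(\Lambda,z)$ from Lemma~\ref{lem:static}, and fix $s\ge1$ with $\beta_s\Lambda\le\frac14$. Consider weights $(n_t)_{t>s}$ such that, with $k_t:=n_t\beta_t$,
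\begin{equation}\label{eq:weights}
0<n_t\le\nu:=\frac{\mu}{8(1+\mu\beta_1)},\qquad n_{t+1}\le\frac{n_t}{1-k_t}.
\end{equation}
In particular $k_t\le\frac18$. Set $\Lambda_s=\Lambda$, $z^s=z$ and $E_s=\eps+2n_{s+1}\norm{v^s}^2$. For $t>s$ define
\begin{align*}
\Lambda_t&=(1-k_t)\Lambda_{t-1}+n_t, & \rho_t&=(1-k_t)\Lambda_{t-1}/\Lambda_t,\\
E_t&=(1-k_t)E_{t-1}+n_tq_t, & z^t&=\rho_tz^{t-1}+(1-\rho_t)y^t .
\end{align*}
The number $\Lambda_t$ is a convex combination of $\Lambda_{t-1}$ and $1/\beta_t$. By induction $\Lambda_{t-1}\le\Lambda_t\le1/\beta_t$, and so $\rho_t\le1-k_t$. We abbreviate
\[
D_t:=\tfrac12\norm{y^t-z^t}^2,\quad W_t:=E_t+n_{t+1}D_t,\quad \Gamma_t:=E_{t-1}+g(v^t),\quad \ell_t:=\Lambda_t/\Lambda_{t-1}-1 .
\]
The definition of $E_t$ and Lemma~\ref{lem:q} give
\begin{align}
E_t-E_{t-1}&=-k_t\Gamma_t-n_t\cL(v^t,y^t),\label{eq:E}\\
k_tE_{t-1}&\le E_{t-1}-E_t+n_t(h_{t-1}-h_t)+\eps_tk_t.\label{eq:meanE}
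\end{align}

\begin{lemma}\label{lem:cert}
For $t\ge s$ we have
\begin{equation}\label{eq:vE}
\tfrac12n_{t+1}\norm{v^t}^2\le E_t ,
\end{equation}
and for $t>s$ we have
\begin{align}
-\cL(v^t,y^t)&\le\Gamma_t/\Lambda_{t-1}+D_{t-1}-\rho_t^{-2}D_t,\label{eq:LB}\\
W_t-W_{t-1}+n_tk_tD_t&\le\ell_t\Gamma_t.\label{eq:W}
\end{align}
The statements at time $t$ involve only the weights up to $n_{t+1}$.
\end{lemma}
\begin{proof}
We show by induction that
\begin{equation}\label{eq:cert}
\Lambda_t\cL(v,z^t)+g(v)\ge\frac{n_{t+1}}{2(1-k_{t+1})}\norm{v-v^t}^2-E_t\qquad\forall v .
\end{equation}
For $t=s$ this follows from Lemma~\ref{lem:static}, because $n_{s+1}\norm{v-v^s}^2\le\frac\mu4\norm v^2+2n_{s+1}\norm{v^s}^2$. For $t>s$, add $1-k_t$ times \eqref{eq:cert} at time $t-1$ to $n_t$ times \eqref{eq:primal}. The terms in $\norm{v-v^{t-1}}^2$ cancel, and concavity in $y$ yields
\[
\Lambda_t\cL(v,z^t)+g(v)\ge\tfrac12n_t(1+\mu\beta_t)\norm{v-v^t}^2-E_t .
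\]
We have $(1-k_t)(1-k_{t+1})(1+\mu\beta_t)\ge(1-2\nu\beta_t)(1+\mu\beta_t)\ge1$. Together with \eqref{eq:weights}, this proves \eqref{eq:cert}.

Taking $v=0$ in \eqref{eq:cert} gives \eqref{eq:vE}. Taking $v=v^t$ at time $t-1$ gives $\cL(v^t,z^{t-1})\ge-\Gamma_t/\Lambda_{t-1}$. Since $y^t-z^t=\rho_t(y^t-z^{t-1})$, inequality \eqref{eq:dual} with $y=z^{t-1}$ now gives \eqref{eq:LB}. To obtain \eqref{eq:W}, insert \eqref{eq:LB} into \eqref{eq:E}, and use $n_t/\Lambda_{t-1}-k_t=\ell_t$ and
\[
n_t\rho_t^{-2}-n_{t+1}\ge n_t\big[(1-k_t)^{-2}-(1-k_t)^{-1}\big]\ge n_tk_t .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tauber}
Suppose that $\inf_tn_t>0$, that $\Lambda_a/\Lambda_b\to1$ whenever $a,b\to\infty$ with $a/b\to1$, and that $\frac1T\sum_{T<t\le2T}W_t\to0$. Then $v^t\to0$.
\end{lemma}
\begin{proof}
Since $g(v)\le C(1+\norm v^2)$, inequality \eqref{eq:vE} gives $\Gamma_t\le C(1+W_{t-1}+W_t)$. Also $\ell_t\to0$. So \eqref{eq:W} implies, for large $t$ and a constant $C'$,
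\[
1+W_t\le\frac{1+C\ell_t}{1-C\ell_t}(1+W_{t-1})\le(1+\ell_t)^{C'}(1+W_{t-1}).
\]
Hence $1+W_b\le(\Lambda_b/\Lambda_a)^{C'}(1+W_a)$ for large $a\le b$. As $W_t\ge0$, the hypothesis on the means provides indices $a(b)\le b$ with $a(b)/b\to1$ and $W_{a(b)}\to0$. Thus $W_b\to0$, and \eqref{eq:vE} concludes.
\end{proof}

\subsection{Growth of the iterates}

\begin{theorem}\label{th:growth}
If $(B_t)$ is bounded, then $(w^t)$ is bounded. Otherwise $\norm{w^t}^2=o(B_t)$.
\end{theorem}
\begin{proof}
We choose the weights so that $\Lambda_t$ grows linearly. Fix $T>s$ and put
\begin{equation}\label{eq:slow}
c=\min\Big\{\frac\nu2,\frac1{4B_{T+1}}\Big\},\qquad n_t=\frac{c}{1-\beta_t\Lambda_{t-1}}\quad(s<t\le T+1).
\end{equation}
By induction, $\Lambda_t=\Lambda+c(t-s)$ and $\beta_t\Lambda_{t-1}\le\frac14+ct\beta_t\le\frac12$. Thus $c\le n_t\le2c$. Moreover
\[
1-\beta_{t+1}\Lambda_t\ge1-\beta_t\Lambda_t=(1-k_t)(1-\beta_t\Lambda_{t-1}),
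\]
so \eqref{eq:weights} holds. Let $\kappa_t:=n_t-c=k_t\Lambda_{t-1}\in(0,c]$. Then
\begin{equation}\label{eq:kappa}
\kappa_{t+1}=n_{t+1}\beta_{t+1}\Lambda_t\le\frac{k_t\Lambda_t}{1-k_t}=\frac{\kappa_t}{\rho_t}.
\end{equation}
Split $n_t=c+\kappa_t$ in \eqref{eq:E}. For the part $c$ use $-\cL(v^t,y^t)\le h_{t-1}-h_t$, which follows from \eqref{eq:dual} with $y=0$. For the part $\kappa_t$ use \eqref{eq:LB}. The terms in $\Gamma_t$ cancel. Therefore $V_t:=E_t+ch_t+\kappa_{t+1}D_t$ satisfies
\begin{equation}\label{eq:V}
V_t\le V_{t-1}-\omega_tD_t,\qquad\omega_t:=\kappa_t\rho_t^{-2}-\kappa_{t+1}\ge0 .
\end{equation}
By \eqref{eq:vE},
\[
\tfrac c2\norm{w^T}^2\le V_T\le V_s\le\eps+c\,C_\eps,
\]
where $C_\eps=4\norm{v^s}^2+h_s+D_s$ does not depend on $T$. Since $B_{T+1}\le2B_T$, we obtain $\norm{w^T}^2\le2\eps\max\{2/\nu,8B_T\}+2C_\eps$. As $\eps$ is arbitrary, both claims follow.
\end{proof}

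\subsection{Convergence of the primal iterates}

\begin{theorem}\label{th:conv}
If the schedule is regular, or if $0<\inf_tt\beta_t\le\sup_tt\beta_t<\infty$, then $v^t\to v^*$. If $\sup_tt\beta_t<\infty$ and $\sum_t\beta_t=\infty$, then $v^t\rightharpoonup v^*$.
\end{theorem}
\begin{proof}
We use the construction above with $\eps=1$. A regular schedule with bounded $B_t$ has $\inf_tt\beta_t>0$, so the following two cases suffice.

\medskip\noindent\emph{Case 1: the schedule is regular and $B_t\to\infty$.}
Take $n_t\equiv\nu$. For $s\le a<t$, the recursion for $\Lambda_t$ gives
\[
\big(1-e^{-\nu(t-a)\beta_t}\big)/\beta_a\le\Lambda_t\le1/\beta_t .
\]
By (R1), $t\beta_t\to\infty$, so we can choose $a=a(t)$ with $a/t\to1$ and $(t-a)\beta_t\to\infty$. Then (R2) yields $\beta_t\Lambda_t\to1$. Hence $(\Lambda_t)$ satisfies the hypothesis of Lemma~\ref{lem:tauber}. By (R1) we also have $\sum_{T<t\le2T}\ell_t\le\Lambda_{2T}/\Lambda_T\le C$.

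By Theorem~\ref{th:growth}, $h_t$ and $\norm{v^t}^2$ are $o(B_t)$. So is $D_t$, because $z^t$ is a convex combination of $z,y^{s+1},\dots,y^t$. Rewriting \eqref{eq:meanE} as
\[
E_t+\nu h_t\le(1-k_t)(E_{t-1}+\nu h_{t-1})+k_t(\nu h_{t-1}+\eps_t)
\]
shows that $E_t=o(B_t)$. Thus $W_t$ and $\Gamma_t$ are $o(B_t)$ as well. Summing \eqref{eq:meanE} and \eqref{eq:W}, we get
\[
\sum_{T<t\le2T+1}k_tE_{t-1}=o(B_T),\qquad\sum_{T<t\le2T}k_tD_t=o(B_T).
\]
By (R1), $k_t\ge B_T/(CT)$ in these sums. So $\frac1T\sum_{T<t\le2T}W_t\to0$, and Lemma~\ref{lem:tauber} gives $v^t\to0$.

\medskip\noindent\emph{Case 2: $B:=\sup_tB_t<\infty$ and $\sum_t\beta_t=\infty$.}
Use the weights \eqref{eq:slow} for all $t>s$, with $B$ in place of $B_{T+1}$. By \eqref{eq:V}, $V_t$ converges, $\sum_t\omega_tD_t<\infty$, and $w^t$, $z^t$, $E_t$ are bounded. Put
\[
\pi_t:=\kappa_t(\rho_t^{-1}-1)=\frac{n_tk_t}{1-k_t}\in[c^2\beta_t,C\beta_t].
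\]
We have $\omega_t=\kappa_t-\kappa_{t+1}+(1+\rho_t^{-1})\pi_t$ with $\rho_t^{-1}$ bounded, and $\kappa_{t+1}-\kappa_t\le\pi_t$ by \eqref{eq:kappa}. Consequently
\begin{equation}\label{eq:omega}
\pi_t\le\omega_t,\qquad|\kappa_{t+1}-\kappa_t|\le\omega_t,\qquad\sum_{a<t\le b}\omega_t\le C\big(1+\beta(a,b]\big).
\end{equation}
In particular $\sum_t\beta_tD_t<\infty$. We claim that
\begin{equation}\label{eq:window}
\sum_{a<t\le b}\beta_tW_t\to0\quad\text{whenever $a\to\infty$ and $\beta(a,b]$ stays bounded.}
\end{equation}
Since $\sum_t\beta_tD_t<\infty=\sum_t\beta_t$, we can enlarge the windows, keeping these two properties, so that $D_a\to0$ and $D_b\to0$. Sum \eqref{eq:meanE} over $(a,b]$ with $n_t=c+\kappa_t$. As $V_t$ converges, the telescoping part $(E_a+ch_a)-(E_b+ch_b)$ tends to zero. Thus
\[
\sum_{a<t\le b}k_tE_{t-1}\le o(1)+\sum_{a<t\le b}\kappa_t(h_{t-1}-h_t).
\]
Write $h_t=\frac12\norm{z^t}^2+\psi_t$, where $|\psi_t|\le C\sqrt{D_t}$, and note that $\kappa_t\norm{z^t-z^{t-1}}=\pi_t\sqrt{2D_t}$. Summing the terms in $\psi_t$ by parts and using \eqref{eq:omega}, we bound the last sum by
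\[
C\Big(\sqrt{D_a}+\sqrt{D_b}+\sum_{a<t\le b}\omega_t\sqrt{D_t}\Big).
\]
This tends to zero by the Cauchy--Schwarz inequality, \eqref{eq:omega} and $\sum_t\omega_tD_t<\infty$. Hence $\sum_{a<t\le b}\beta_tE_{t-1}\to0$. Replacing $E_{t-1}$ by $E_t$ changes this sum by at most $C\beta_a$, which proves \eqref{eq:window}.

If $\inf_tt\beta_t>0$, then \eqref{eq:window} on the windows $(T,2T]$ gives $\frac1T\sum_{T<t\le2T}W_t\to0$. Since $\Lambda_t$ is affine in $t$, Lemma~\ref{lem:tauber} yields $v^t\to0$.

It remains to prove weak convergence without this lower bound. Let $\delta_t=\norm{w^t-w^{t-1}}$. Nonexpansiveness gives $\delta_{t+1}\le\delta_t+C(\beta_t-\beta_{t+1})$, so $\delta_t$ converges. Monotonicity and $0\in\cS_0$ give $\delta_t^2\le\norm{w^{t-1}}^2-\norm{w^t}^2+C\beta_t$, so the limit is zero. By \eqref{eq:alg} and the maximality of $\opM$, the weak cluster points of $(w^t)$ lie in $\cS_0$.

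Let $u$ be a weak cluster point of $(v^t)$, so that $u\in\cP$. Put $\chi_t=q_t-\frac12\norm{v^t}^2+\frac12\norm{v^{t-1}}^2$. Inequality \eqref{eq:primal} with $v=0$ and with $v=u$ gives
\[
\chi_t\ge0,\qquad\inner{u,v^{t-1}-v^t}\le\chi_t+\beta_tg(u).
\]
With $X_t=E_t-\frac12n_{t+1}\norm{v^t}^2\in[0,E_t]$, we have
\[
c\chi_t\le n_t\chi_t=X_t-X_{t-1}+k_tE_{t-1}+\tfrac12(\kappa_{t+1}-\kappa_t)\norm{v^t}^2\le X_t-X_{t-1}+C\beta_t .
\]
Summing, and using \eqref{eq:vE}, we obtain for $s\le a<b$
\[
\inner{u,v^a}\le C\big(\sqrt{E_b}+E_b+\beta(a,b]\big).
\]
For any $\gamma>0$, \eqref{eq:window} provides $b=b(a)>a$ with $\beta(a,b]\le\gamma+\beta_a$ and $E_b\to0$. Hence $\limsup_a\inner{u,v^a}\le0$. This forces $u=0$.
\end{proof}

\section{Counterexamples}\label{sec:lower}

\subsection{One primal and three dual variables}

In Example~\ref{ex:feas}, take $\cU=\R$, $\cY=\R^3$ and $Lv=(v,0,0)$. Let $Q$ range over
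\[
\cQ:=\big\{Q\subset\R^3\text{ compact and convex}\ \big|\ [1,2]\times\{0\}^2\subseteq Q\subseteq\{p\mid p_3\ge0\}\big\}.
\]
This is a complete space in the Hausdorff metric, and \emph{generic} refers to a dense $G_\delta$ subset of it. For each $Q\in\cQ$ we have $v^*\le1$ and
\[
\opM(v,y)=\{(y_1,p-Lv)\mid p\text{ maximizes }\inner{y,\cdot}\text{ over }Q\},\qquad\opG(v,y)=(v,0).
\]

\begin{theorem}\label{th:finite}
Suppose that $B_t\to\infty$.
\begin{itemize}
\item[(i)] Let $0<\zeta_t\to0$. For generic $Q\in\cQ$ and every $w^0$, we have $\norm{w^t}>\zeta_t\sqrt{B_t}$ infinitely often.
\item[(ii)] If the schedule is not regular, there is $\delta>0$ such that, for generic $Q\in\cQ$ and every $w^0$, we have $v^t>1+\delta$ infinitely often.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: reduction to density.}
For either statement, let $\mathcal O_N$ be the set of $Q$ such that, for every $\norm{w^0}\le N$, the strict inequality holds at some $t\ge N$. Consider one step of \eqref{eq:alg} for two sets at Hausdorff distance $d$, with anchors $x,x'$ and results $w=(v,y)$, $w'=(v',y')$. The corresponding maximizers satisfy $\inner{p-p',y-y'}\ge-d(\norm y+\norm{y'})$. Therefore
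\[
\norm{w-w'}^2\le(\norm{x-x'}+d)\norm{w-w'}+2d\norm y .
\]
So each iterate depends continuously on $(Q,w^0)$, and $\mathcal O_N$ is open by compactness of the ball. By Baire's theorem it suffices to prove that $\mathcal O_N$ is dense. We fix $Q\in\cQ$, $N$ and $\eps\in(0,\frac12]$, and construct $Q'\in\mathcal O_N$ within distance $2\eps$ of $Q$.

\medskip\noindent\emph{Step 2: the perturbed set.}
Choose $\theta\in(0,1]$ with $\theta p_2\le\eps/2$ on $Q$, and put $\xi=(0,\theta,-1)$ and $R_0=2\beta_1\diam(Q)/\eps$. Let $s\ge N$ be large. Pick $j\le s$ with $j\beta_j=B_s$ and put $\sigma=\sqrt{\beta_j/j}$. For $1\le t\le s$, choose $(\hat v^t,R_t)$ solving
\begin{equation}\label{eq:charge}
R_t=R_{t-1}+\sigma\,\frac{1-\hat v^t}{\eps},\qquad\hat v^t=\Pi_{[1-\eps,1]}\Big(\frac{R_t\sigma\norm\xi^2}{\eps\beta_t}\Big),
\end{equation}
where $\Pi$ denotes the projection. A solution exists by the intermediate value theorem. The sequence $R_t$ is nondecreasing, and hence so is $\hat v^t$. The number $R:=R_s$ satisfies
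\begin{equation}\label{eq:R}
R\sigma\norm\xi^2\ge\eps(1-\eps)\beta_j,\qquad\text{and therefore}\qquad R\ge\tfrac\eps4\sqrt{B_s}.
\end{equation}
Indeed, if $\hat v^j>1-\eps$, this follows from \eqref{eq:charge}. Otherwise $\hat v^t=1-\eps$ for all $t\le j$, and then $R\sigma\ge j\sigma^2=\beta_j$.

Put $a=(1-\eps)\beta_s$ and $\sigma'=a/(\theta R)$, and define
\[
p^0=(1,0,0),\qquad p^1=(2,0,0),\qquad p^-=(1-\eps,0,0)-\sigma\xi,\qquad p^+=(2,\sigma',0),
\]
\[
Q'=\conv\big((Q+(0,0,\eps))\cup\{p^0,p^1,p^-,p^+\}\big)\in\cQ .
\]
As $s\to\infty$ we have $j\to\infty$ and $\sigma,\sigma'\to0$. So $Q'$ is within distance $2\eps$ of $Q$ for large $s$.

Let $y=(-b,0,0)+\varrho\xi$ with $0\le b\le\beta_1$ and $\varrho\ge R_0$. By the choice of $\theta$ and $R_0$, we have $\inner{y,p-p^0}\le0$ for $p\in Q+(0,0,\eps)$, and also for $p=p^1$. For the other two points,
\begin{equation}\label{eq:values}
\inner{y,p^--p^0}=\eps b-\varrho\sigma\norm\xi^2,\qquad\inner{y,p^+-p^0}=a\varrho/R-b .
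\end{equation}
From now on $\opM$ and $(w^t)$ belong to $Q'$, and $\norm{w^0}\le N$. All estimates are uniform in such $w^0$.

\medskip\noindent\emph{Step 3: the multiplier drifts.}
For $1\le t\le s$ put $b_t=\beta_t\hat v^t\ge a$ and $\hat y^t=(-b_t,0,0)+R_t\xi$. At $y=\hat y^t$ the second quantity in \eqref{eq:values} is nonpositive. By \eqref{eq:charge}, the first is nonnegative if $\hat v^t=1-\eps$, nonpositive if $\hat v^t=1$, and zero otherwise. So $p^0+\frac{1-\hat v^t}\eps(p^--p^0)$ maximizes $\inner{\hat y^t,\cdot}$ over $Q'$. For $\hat w^t=(\hat v^t,\hat y^t)$ this gives
\[
\big(0,(R_{t-1}-R_t)\xi\big)\in(\opM+\beta_t\opG)(\hat w^t).
\]
Set $\hat w^0=(\hat v^1,(-b_1,0,0)+R_0\xi)$. The defects in Lemma~\ref{lem:compare} consist of the increments of $\hat v^t$ and $b_t$, so their norms sum to at most $1+2\beta_1$. Hence $\norm{w^s-\hat w^s}\le C$, with $C$ independent of $s$. By \eqref{eq:R}, for large $s$,
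\[
\norm{w^s}\ge\tfrac\eps4\sqrt{B_s}-C>\zeta_s\sqrt{B_s}.
\]
This proves (i).

\medskip\noindent\emph{Step 4: an irregular schedule has quick drops.}
We claim that there are $\delta\in(0,\frac14]$ and a sequence of pairs $s<s'$, with $s\to\infty$, such that
\begin{equation}\label{eq:drop}
(1+\delta)^3\beta_{s'}\le\beta_s,\qquad\beta(s,s']=o(B_s).
\end{equation}
If (R2) fails, the first property holds for some $\delta$ along pairs with $s'/s\to1$. Then $\beta(s,s']\le(s'-s)\beta_s=o(B_s)$. If (R1) fails, take $s'\to\infty$ with $s'\beta_{s'}=o(B_{s'})$, and let $s$ be the last index with $\beta_s\ge2\beta_{s'}$. For large $s'$, an index $i\le s'$ with $i\beta_i=B_{s'}$ has $\beta_i\ge2\beta_{s'}$, so $i\le s$. Thus $B_s=B_{s'}\to\infty$ and $\beta(s,s']\le2s'\beta_{s'}=o(B_s)$. This gives \eqref{eq:drop} with $\delta=\frac14$.

\medskip\noindent\emph{Step 5: the drop displaces the primal variable.}
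We may assume $\eps\le\delta/2$. Take $s$ from \eqref{eq:drop}, so that $a\ge(1+\delta)^2\beta_{s'}$. Let $\bar w=(\bar v,\bar y)$ with $\bar v=1+2\delta$ and $\bar y=(-a,0,0)+R\xi$. By \eqref{eq:R} and \eqref{eq:values}, both $p^0$ and $p^+$ maximize $\inner{\bar y,\cdot}$ over $Q'$. So does $p^0+2\delta(p^+-p^0)$, and hence $(-a,(0,2\delta\sigma',0))\in\opM(\bar w)$.

Put $\Delta_t=\norm{w^t-\bar w}$. Step~3 gives $\Delta_s\le C$, and monotonicity of $\opM$ gives
\[
\tfrac12\Delta_t^2-\tfrac12\Delta_{t-1}^2\le(\bar v-v^t)(\beta_tv^t-a)+2\delta\sigma'\Delta_t .
\]
Suppose that $v^t\le1+\delta$ for all $t>s$. Then $\bar v-v^t\ge\delta$, and the product on the right is at most $\beta_t\bar v^2/4-\delta a\le\beta_t-\delta a$. For $t>s'$ we have $\beta_tv^t\le a/(1+\delta)$, so the product is at most $-\delta^2a/2$. With $\gamma=\delta^2a/4$ and $\Theta=\delta\theta R/8$, we obtain for all $t>s$
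\begin{equation}\label{eq:trap}
\tfrac12\Delta_t^2-\gamma\Delta_t/\Theta\le\tfrac12\Delta_{t-1}^2+\beta_t\mathbf 1_{\{t\le s'\}}-2\gamma .
\end{equation}
By \eqref{eq:R} and \eqref{eq:drop}, for large $s$ we have $\gamma\le\Theta^2$ and $\frac12\Delta_s^2+\beta(s,s']\le\frac12\Theta^2$. We show by induction that
\begin{equation}\label{eq:descent}
\tfrac12\Delta_t^2\le\tfrac12\Delta_s^2+\beta(s,\min\{t,s'\}]-\gamma(t-s)\qquad\forall t\ge s .
\end{equation}
If this holds at $t-1$, the right side of \eqref{eq:trap} is at most $\frac12\Theta^2-2\gamma$. The function $x\mapsto\frac12x^2-\gamma x/\Theta$ is at least $\frac12\Theta^2-\gamma$ on $[\Theta,\infty)$. Hence $\Delta_t\le\Theta$, and \eqref{eq:trap} yields \eqref{eq:descent} at $t$.

The right side of \eqref{eq:descent} tends to $-\infty$, which is absurd. So $v^t>1+\delta$ for some $t>s$. This proves (ii).
\end{proof}

\subsection{Failure of strong convergence}

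\begin{theorem}\label{th:l2}
Suppose that $B:=\sup_tt\beta_t<\infty$ and $\inf_tt\beta_t=0$. There are an instance of Example~\ref{ex:feas}, with $\cU=\ell^2$ and $v^*=0$, and a starting point for which $\norm{v^t}\ge\frac12$ infinitely often.
\end{theorem}
\begin{proof}
Fix an integer $J\ge8B+24$ and put $J_i=2^iJ$ for $i\ge1$. Choose integers $t_i$ with $t_i\beta_{t_i}\le J_i^{-3}$ and $t_{i+1}\ge J_i^2t_i$. Define
\[
M_i=J_it_i,\qquad N_i=J_i^2t_i,\qquad\sigma_i=\tan\frac{\pi}{2M_i}\le\frac2{M_i},\qquad\tau_i=\tan\frac{\pi}{2N_i}\le\frac2{N_i}.
\]
Let $\cY=\ell^2\times\ell^2$, with elements $(y,\lambda)$. Let $Q$ be its nonpositive cone, and define $L$ by
\[
\inner{Lv,(y,\lambda)}=\sum_{i\ge1}v_i(\tau_iy_{i+1}-\sigma_iy_i-\lambda_i).
\]
Then $v^*=0$. Write $\mathsf N$ for the normal cone of $[0,\infty)$, and omit terms with index $0$. The $v_i$-, $y_i$- and $\lambda_i$-components of $\opM$ are
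\[
\tau_iy_{i+1}-\sigma_iy_i-\lambda_i,\qquad\sigma_iv_i-\tau_{i-1}v_{i-1}+\mathsf N(y_i),\qquad v_i+\mathsf N(\lambda_i).
\]
Let $w^0=\hat w^0$ have $y_1=1$ and all other coordinates zero. The comparison sequence $(\hat w^t)$ runs through cycles $i=1,2,\dots$, each with two phases. Coordinates that are not mentioned are zero.
\begin{itemize}
\item The first phase has $M_i$ steps. Each divides $y_i+\sqrt{-1}\,v_i$ by $1-\sqrt{-1}\,\sigma_i$, and then sets $\lambda_{i-1}=\tau_{i-1}y_i$.
\item The second phase has $N_i$ steps. Each divides $v_i+\sqrt{-1}\,y_{i+1}$ by $1-\sqrt{-1}\,\tau_i$.
\end{itemize}
Each phase is exactly a quarter turn, so all coordinates stay in $[0,1]$. A phase of $m$ steps multiplies the modulus by $\cos^m(\pi/2m)\ge1-2/m$. Hence $\norm{\hat v^t}\ge1-4/J\ge\frac34$ at the end of every first phase.

We now bound the defects. The rotating pair satisfies its two equations except for the Tikhonov term. The normal cones absorb $v_i\ge0$ in the $\lambda_i$-component, and $\sigma_iv_i\ge0$ in the $y_i$-component during the second phase. In the first phase, the choice of $\lambda_{i-1}$ makes the $v_{i-1}$-component vanish. The remaining contributions are as follows.
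\begin{itemize}
\item The $y_{i+1}$-component in the first phase gives at most $M_i\tau_i\le2/J_i$.
\item The $v_{i+1}$-component in the second phase gives at most $N_i\sigma_{i+1}\le1/J_i$.
\item The total variation of $\lambda_i$ is at most $2\tau_i\le1/J_i$.
\item At step $m$ of the first phase we have $t\ge m$ and $\norm{\hat v^t}\le2m/M_i$. So the Tikhonov term in this phase gives at most
\[
\frac2{M_i}\sum_{m\le M_i}m\beta_m\le\frac2{M_i}\big(t_iB+M_i^2\beta_{t_i}\big)\le\frac{2B+1}{J_i}.
\]
\item The Tikhonov term in the second phase gives at most $N_i\beta_{t_i}\le1/J_i$.
\end{itemize}
The sum over all cycles is at most $(2B+6)/J\le\frac14$. By Lemma~\ref{lem:compare}, $\norm{w^t-\hat w^t}\le\frac14$ for all $t$, which proves the claim.
\end{proof}

These iterates do not change if both blocks are restricted to balls of radius $2$. With $\beta_t=1/(t\log(t+1))$, the restricted problem satisfies Assumptions~1 and~2 of \cite{MS}. The strong convergence announced in the abstract of \cite{MS} therefore does not hold under those assumptions. The outer loop theorem there asserts only boundedness and optimality of weak cluster points.

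\subsection{Proof of Theorem~\ref{th:main}}

The positive statements are Theorems~\ref{th:growth} and~\ref{th:conv}. The negative statements in (a) follow from Theorem~\ref{th:finite}(i), applied to the null sequences $B_t^{-1/4}$ and $\sqrt{\zeta_t}$.

Suppose that the condition in (b) or (c) fails. If $B_t\to\infty$, the schedule is not regular, and Theorem~\ref{th:finite}(ii) applies. Now let $B_t$ be bounded. If the condition in (c) fails, Theorem~\ref{th:l2} applies. If the condition in (b) fails, then $\sum_t\beta_t<\infty$. In that case take Example~\ref{ex:feas} with $\cU=\R$, $L=0$ and $Q=\cY=\R^3$. Starting from $v^0=1$, we get $v^t=\prod_{s\le t}(1+\beta_s)^{-1}\not\to0=v^*$.

Finally, consider an inexact run. From any time $s$ on, it stays within distance $\sum_{t>s}\mathtt e_t$ of the exact run started at its $s$-th iterate. Each condition in the theorem is inherited by the shifted schedule $(\beta_{s+t})_{t\ge1}$. Taking $s=0$ for (a), and letting $s\to\infty$ for (b) and (c), proves the last assertion.\qed

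\begin{thebibliography}{99}\small
\bibitem{MS} M.~Marschner and M.~Staudigl, ``Tikhonov regularized exterior penalty methods for hierarchical variational inequalities,'' arXiv:2508.20872, 2025.
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{SS} S.~Sabach and S.~Shtern, ``A first order method for solving convex bilevel optimization problems,'' \emph{SIAM J. Optim.}, vol.~27, pp.~640--660, 2017.
\bibitem{Cabot} A.~Cabot, ``Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization,'' \emph{SIAM J. Optim.}, vol.~15, pp.~555--572, 2005.
\bibitem{FPSL} F.~Facchinei, J.-S. Pang, G.~Scutari, and L.~Lampariello, ``VI-constrained hemivariational inequalities: distributed algorithms and power control in ad-hoc networks,'' \emph{Math. Program.}, vol.~145, pp.~59--96, 2014.
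\bibitem{CMS} D.~Cortild, M.~Marschner, and M.~Staudigl, ``Regularization methods for solving hierarchical variational inequalities with complexity guarantees,'' arXiv:2512.20772, 2025.
\bibitem{DMSS} P.~Dvurechensky, M.~Marschner, S.~Shtern, and M.~Staudigl, ``Extragradient methods with complexity guarantees for hierarchical variational inequalities,'' arXiv:2512.20791, 2025.
\bibitem{BCH1} R.~I. Bo\c{t}, E.~Chenchene, and D.~A. Hulett, ``Regularized extragradient method for structured bilevel optimization in continuous and discrete time,'' arXiv:2608.29181, 2026.
\bibitem{BCH2} R.~I. Bo\c{t}, E.~Chenchene, and D.~A. Hulett, ``Fast diagonal methods for convex optimization over monotone inclusions,'' arXiv:2612.00366, 2026.
\bibitem{AC} H.~Attouch and M.-O. Czarnecki, ``Asymptotic behavior of coupled dynamical systems with multiscale aspects,'' \emph{J. Differential Equations}, vol.~248, pp.~1315--1344, 2010.
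\bibitem{CPS} R.~Cominetti, J.~Peypouquet, and S.~Sorin, ``Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization,'' \emph{J. Differential Equations}, vol.~245, pp.~3753--3763, 2008.
\bibitem{BCNR} F.~Battahi, Z.~Chbani, S.~K. Niederl\"ander, and H.~Riahi, ``Asymptotic behavior of the Arrow--Hurwicz differential system with Tikhonov regularization,'' arXiv:2411.17656, 2024.
\bibitem{LX2} H.-L. Li and Y.-B. Xiao, ``Tikhonov-regularized dynamics and inexact algorithms for nonlinear saddle-point problems,'' arXiv:2610.39133, 2026.
\bibitem{LX1} H.-L. Li and Y.-B. Xiao, ``Fast rates and strong convergence of Tikhonov-regularized mixed-order primal-dual dynamics for linearly constrained optimization without eventual ball conditions,'' arXiv:2609.06420, 2026.
\bibitem{Nes} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
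\bibitem{Hardy} G.~H. Hardy, \emph{Divergent Series}. Oxford University Press, 1949.
\bibitem{Bai} J.-B. Baillon, ``Un exemple concernant le comportement asymptotique de la solution du probl\`eme $du/dt+\partial\varphi(u)\ni0$,'' \emph{J. Funct. Anal.}, vol.~28, pp.~369--376, 1978.
\bibitem{Gul} O.~G\"uler, ``On the convergence of the proximal point algorithm for convex minimization,'' \emph{SIAM J. Control Optim.}, vol.~29, pp.~403--419, 1991.
\end{thebibliography}
\end{document}
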